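\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CR}{\mathrm{CR}_*}
\newcommand{\Cost}[1]{\mathrm{Cost}_{\mathrm{#1}}}
\newcommand{\acord}{\textup{\textsc{acord}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Competitive Guarantee for\\
Decentralized Smoothed Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
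\maketitle

\begin{abstract}
We consider multi-agent Smoothed Online Convex Optimization (SOCO), in which agents on a changing graph pay strongly convex hitting costs, switching costs, and dissimilarity costs along edges. Bhuyan, Mukherjee and Wierman showed that their decentralized algorithm \acord{}, with $O(\log T)$ iterations per round, approaches the optimal competitive ratio. We give a short, self-contained proof of this theorem, for the same algorithm and iteration count and with smaller constants. The proof applies the defining inequality of strong convexity once to the inner loop and once to the online sequence. It uses no gradients or optimality conditions, and never introduces the action of the centralized algorithm. The argument also shows that, with a warm start, a number of iterations independent of the horizon and of the number of agents gives a near-optimal ratio with no additive error.
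\end{abstract}

\section{Introduction}

We consider $N$ agents who choose actions online over $T$ rounds. Each pays a \emph{hitting cost} for its current action, a \emph{switching cost} for moving, and a \emph{dissimilarity cost} for disagreeing with its current neighbors. Hitting costs are private, and agents may send their actions only to neighbors.

For a single agent, Goel, Lin, Sun and Wierman~\cite{GLSW} determined the optimal competitive ratio and attained it by minimizing a regularized cost in each round. Lin, Gan, Qu, Kanoria and Wierman~\cite{LPC} treated networks whose agents share cost functions and predictions. Bhuyan, Mukherjee and Wierman~\cite{BMW} removed both requirements with \acord{}, which minimizes a regularized cost approximately by alternating local optimization with edge averaging. Their main theorem~\cite[Theorem~3.1]{BMW} bounds its cost after an explicit number of iterations.

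Their proof, the only earlier one we know, first analyzes the exact minimizer of the regularized cost. It then bounds the distance from \acord{}'s action to that minimizer, and repairs the potential argument to allow for the discrepancy. This leads us to ask:
\begin{quote}
\emph{Can the actions that \acord{} actually plays be compared directly with the offline optimum?}
\end{quote}

\paragraph{Analytical Contributions.} They can, using only values of the regularized cost. One convex combination shows that every iteration contracts the error in value (Proposition~\ref{prop:inner}). A second, between the online and offline actions, turns a small error in value into a telescoping inequality (Proposition~\ref{prop:outer}). Substituting the iteration count then proves the theorem (Theorem~\ref{thm:main}). The entire proof is in Appendix~\ref{app:main} and relies on no outside result. Section~\ref{sec:compare} compares it with the original, and Appendix~\ref{app:related} credits the ideas it borrows.

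\paragraph{Algorithmic Consequences.} The same propositions cover the iteration counts proposed in~\cite{BMW} for unbounded costs (Corollary~\ref{cor:unbounded}). Those counts require the agents to compute a network-wide sum in every round. We show that this is unnecessary if each round starts from the previous actions (Corollary~\ref{cor:warm}).

\section{Model and Preliminaries}

\subsection{The online environment}

Actions lie in a nonempty closed convex set $\X\subseteq\R^d$, possibly $\R^d$ itself, and all norms are Euclidean. In round $t$, agent $i$ observes a lower semicontinuous cost $f_t^i:\X\to[0,\infty)$ such that $f_t^i-\frac{\mu_i}{2}\|\cdot\|^2$ is convex, where $\mu_i>0$. No smoothness is assumed. The round also brings an undirected graph $([N],\E_t)$, whose edges carry matrices $A_t^e$ with
\[
m\|w\|^2\le\|A_t^ew\|^2\le l\|w\|^2\qquad(w\in\R^d),
\]
where $0<m\le l$. Given a weight $\beta\ge0$, the hitting and dissimilarity costs of $x=(x^1,\dots,x^N)\in\X^N$ total
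\[
H_t(x)=\sum_{i=1}^N f_t^i(x^i)+\frac\beta2\sum_{e=(i,j)\in\E_t}\|A_t^e(x^i-x^j)\|^2 .
\]
We call round $t$ \emph{coupled} if $\beta>0$ and $\E_t\ne\emptyset$.

\subsection{Performance measure}

An algorithm that starts at $x_0\in\X^N$ and plays $x_1,\dots,x_T$ pays
\[
\Cost{ALG}=\sum_{t=1}^T\Big(H_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\Big).
\]
The benchmark $\Cost{OPT}$ is the cost of the best sequence $x_1^*,\dots,x_T^*$ in hindsight, with $x_0^*=x_0$. Our bounds hold for every realized input, so the costs and graphs may be chosen adaptively.

\section{Main Results}

\subsection{The ACORD guarantee}

The algorithm uses the weights $\lambda_i=2/(1+\sqrt{1+4/\mu_i})\in(0,1)$, written $\lambda_1^i$ in~\cite{BMW}. Put
\[
a_i=\mu_i+\lambda_i,\qquad a=\max_i a_i,\qquad \lambda=\min_i\lambda_i,\qquad L=4\beta l .
\]
The weights satisfy $\lambda_i^2=\mu_i(1-\lambda_i)$, or equivalently
\begin{equation}\label{eq:weights}
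\lambda_i\,(1+1/a_i)=1 .
\end{equation}
The target ratio is $\CR=1/\lambda=\frac12+\frac12\sqrt{1+4/\min_i\mu_i}$, which is optimal already for one agent~\cite[Theorem~1]{GLSW}. The regularized cost and its decoupled version, which has a variable $z_e\in\R^d$ on each edge, are
\begin{align*}
F_t(x)&=H_t(x)+\sum_{i}\frac{\lambda_i}{2}\|x^i-x_{t-1}^i\|^2,\\
\FF_t(x,z)&=\sum_{i}\Big(f_t^i(x^i)+\frac{\lambda_i}{2}\|x^i-x_{t-1}^i\|^2+\beta\sum_{e\ni i}\|A_t^e(x^i-z_e)\|^2\Big).
\end{align*}
Let $P_t$ denote edge averaging: $(P_tx)_e=(x^i+x^j)/2$ for $e=(i,j)\in\E_t$. Algorithm~\ref{alg:acord} restates \acord{} in this notation.

\begin{algorithm}[ht]
\caption{ACORD \cite{BMW}, round $t$}\label{alg:acord}
\begin{algorithmic}
\State Start from any edge values $z_0\in\X^{\E_t}$
\For{$k=1,\dots,K_t$}
\State $y_k\gets\argmin_{x\in\X^N}\FF_t(x,z_{k-1})$ \Comment{a separate problem for each agent}
\State $z_k\gets P_ty_k$ \Comment{one exchange between neighbors}
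\EndFor
\State Play $x_t\gets y_{K_t}$
\end{algorithmic}
\end{algorithm}

As in \cite[Appendices D and F]{BMW}, the strong convexity parameter $\sigma_t$ is the smallest eigenvalue of the quadratic form
\[
Q_t(x,z)=\sum_i a_i\|x^i\|^2+2\beta m\sum_i\sum_{e\ni i}\|x^i-z_e\|^2 .
\]
In a coupled round we set $\rho_t=1-\sigma_t/L$, which lies in $(0,1)$ by Lemma~\ref{lem:sigma}. In any other round $\FF_t(\cdot,z)=F_t$, so one iteration minimizes $F_t$ exactly. The count $K_t$ is always a positive integer.

\begin{theorem}\label{thm:main}
Suppose that $f_t^i\le M_f$ on $\X$ for all $i,t$, and that $\X$ has diameter $M_s\in(0,\infty)$. If
\begin{equation}\label{eq:K}
K_t\ \ge\ \frac{\log\big(128\,\beta l\,T^4N(M_f+M_s^2/2)\,a\,/\,(\sigma_t\lambda)^2\big)}{\log\big(4\beta l/(4\beta l-\sigma_t)\big)}
\end{equation}
in every coupled round, then for every horizon $T\ge1$,
\[
\Cost{ACORD}\le\frac{\CR}{1-1/(2T^2)}\,\Cost{OPT}+\frac1{16T}.
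\]
\end{theorem}

\begin{remark}
The right side of \eqref{eq:K} is the iteration count of \cite[Theorem~3.1]{BMW}. Theorem~\ref{thm:main} therefore implies that theorem, whose conclusion is
\begin{equation}\label{eq:original}
\Cost{ACORD}\le\frac{\CR+1/(2T^2)}{1-1/(2T^2)}\,\Cost{OPT}+\frac{1+\beta m^2/l}{4T}.
\end{equation}
\end{remark}

\subsection{Two Bounds on Function Values}

The first bound concerns a single iteration. Its hypothesis holds automatically for $k\ge2$.

\begin{proposition}\label{prop:inner}
In a coupled round, suppose that $z_{k-1}=P_ty_{k-1}$ with $y_{k-1}\in\X^N$. Then
\[
F_t(y_k)-F_t(v)\le\rho_t\big(F_t(y_{k-1})-F_t(v)\big)\qquad\text{for all }v\in\X^N .
\]
\end{proposition}

The second applies to any sequence of actions, however it was computed.

\begin{proposition}\label{prop:outer}
Suppose that $F_t(x_t)\le F_t(v)+\epsilon_t$ for all $t$ and all $v\in\X^N$. Then, for every $\delta\in(0,1)$,
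\[
\Cost{ALG}\le\frac{\CR}{1-\delta}\,\Cost{OPT}+\frac1{\delta\lambda^2}\sum_{t=1}^T\epsilon_t .
\]
\end{proposition}

\subsection{Unbounded Costs and Actions}

We now drop the bounds $M_f$ and $M_s$. In this setting, \cite[Section~3.4]{BMW} starts each round at the origin and gives two iteration counts, one in its equation~(3.2) and one in its network crawl. They are the cases $c=128$ and $c=32a$ below, with $y_0=0$.

\begin{corollary}\label{cor:unbounded}
Fix $c\in\{128,\,32a\}$. Suppose that each coupled round starts at $z_0=P_ty_0$ for some $y_0\in\X^N$, and that
\[
\rho_t^{K_t}\,\FF_t(y_0,z_0)\le\frac{(\sigma_t\lambda)^2}{c\,\beta l\,T^4}.
\]
Then \eqref{eq:original} holds.
\end{corollary}

\subsection{Graph Dependence with a Warm Start}

With a warm start, the agents need to know nothing about the graph beyond a bound on its degrees, and nothing about the size of the costs.

\begin{corollary}\label{cor:warm}
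Suppose that all degrees are at most $\Delta$, and put $\gamma=2\beta l\Delta/\lambda$. Fix $\delta\in(0,1)$. If every round starts at $z_0=P_tx_{t-1}$ and
\[
K_t\ge(1+\gamma)\log\frac{1+\gamma}{\delta^2\lambda^2},
\qquad\text{then}\qquad
\Cost{ACORD}\le\frac{\CR}{(1-\delta)^2}\,\Cost{OPT}.
\]
\end{corollary}

\section{Direct vs.\ Perturbative Analysis}\label{sec:compare}

The proof in \cite[Appendices C--E]{BMW} is built around $\tilde x_t=\argmin F_t$ and has five stages:
\begin{enumerate}
\item a competitive analysis of exact minimization;
\item a comparison of optimality conditions, showing that $\FF_t$ also yields $\tilde x_t$;
\item a gradient-based convergence analysis of the inner loop, through its half-steps;
\item a separate estimate of $\|x_t-\tilde x_t\|$;
\item a bound on the change in the potential when $\tilde x_t$ is replaced by $x_t$, which is charged to the online and offline costs and then absorbed.
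\end{enumerate}
Proposition~\ref{prop:outer} takes no more work than the first stage alone, and it removes the fourth and fifth. The reason is that $x_t$ is nearly as good as \emph{every} point, including one a small fraction $\theta$ of the way towards $x_t^*$. That comparison produces the potential at the played action $x_t$, scaled by $1-\theta$, so the sum telescopes with nothing to repair. The second stage is also unnecessary, since we compare values by the parallelogram law and never compare minimizers. The third shrinks to the single chain of inequalities in Appendix~\ref{app:inner}. As nothing is differentiated, nonsmooth costs and constrained actions need no extra argument.

\section{Conclusion}

The guarantee for \acord{} follows from two applications of strong convexity along well-chosen segments. The competitive step asks only for accuracy in function value, so it applies unchanged to any other decentralized solver for the regularized cost.

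\appendix

\section{Performance of ACORD}\label{app:main}

\subsection{Preliminaries}

Within a fixed round we omit the subscript $t$. If $q$ is a quadratic form and $G-q$ is convex, then
\begin{equation}\label{eq:chord}
G\big((1-s)u+sv\big)\le(1-s)G(u)+sG(v)-s(1-s)\,q(u-v)\qquad(0\le s\le1),
\end{equation}
because $q$ itself satisfies this with equality. Comparing term by term, we may take $q(w)=\frac12\sum_ia_i\|w^i\|^2$ for $G=F$, and $q=Q/2$ for $G=\FF$.

The parallelogram law on each edge gives $\FF(x,z)=F(x)+2\beta\sum_e\|A^e(z-Px)_e\|^2$. Hence
\begin{equation}\label{eq:sandwich}
F(x)\le\FF(x,z)\le F(x)+\tfrac L2\|z-Px\|^2 .
\end{equation}
Since $y_k$ minimizes $\FF(\cdot,z_{k-1})$, it follows that
\begin{equation}\label{eq:step}
F(y_k)\le\FF(v,z_{k-1})\le F(v)+\tfrac L2\|z_{k-1}-Pv\|^2\qquad(v\in\X^N).
\end{equation}
The following lemma shows that \eqref{eq:K} is well defined, and will be used to match its constants.

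\begin{lemma}\label{lem:sigma}
In a coupled round, $0<\sigma<L$ and $\sigma|\E|\le\rho N(a-\sigma)$.
\end{lemma}
\begin{proof}
The form $Q$ is nonnegative and vanishes only at $0$, so $\sigma>0$. Evaluate it with every $z_e$ equal to one unit vector and every $x^i$ equal to $\tau$ times that vector. As $m\le l$,
\[
\sigma\big(N\tau^2+|\E|\big)\le Na\tau^2+L|\E|(1-\tau)^2 .
\]
For small $\tau>0$ the right side is less than $L|\E|$, so $\sigma<L$. For $\tau=\rho$ we have $L(1-\rho)^2=\sigma(1-\rho)$, and the inequality becomes $\sigma|\E|\rho\le N(a-\sigma)\rho^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inner}}\label{app:inner}

Write $y=y_{k-1}$ and $s=1-\rho=\sigma/L$. Put $w=P(y-v)/\rho$ and $z=Py+sw$. These are chosen so that $z-Pv=w$ and
\[
\rho\,(y,z)+s\,(v,Pv)=(\rho y+sv,\;Py).
\]
Applying \eqref{eq:step}, \eqref{eq:chord} and \eqref{eq:sandwich} in turn,
\begin{align*}
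F(y_k)\le\FF(\rho y+sv,\,Py)
&\le\rho\,\FF(y,z)+s\,\FF(v,Pv)-\tfrac12\rho s\sigma\|w\|^2\\
&\le\rho F(y)+sF(v)+\tfrac12\rho s\,(Ls-\sigma)\|w\|^2 .
\end{align*}
The last term is zero. \qed

\subsection{Proof of Proposition \ref{prop:outer}}

Put $\theta=\delta\lambda$ and $\phi_t=\frac12\sum_ia_i\|x_t^{*,i}-x_t^i\|^2$. The hypothesis at $v=(1-\theta)x_t+\theta x_t^*$, together with \eqref{eq:chord}, gives
\[
F_t(x_t)-\epsilon_t\le(1-\theta)F_t(x_t)+\theta F_t(x_t^*)-\theta(1-\theta)\phi_t ,
\]
that is,
\begin{equation}\label{eq:online}
F_t(x_t)+(1-\theta)\phi_t\le F_t(x_t^*)+\epsilon_t/\theta .
\end{equation}
By \eqref{eq:weights}, $\lambda_i(1-\delta+1/a_i)=1-\delta\lambda_i\le1-\theta$. So Cauchy--Schwarz gives, for all $u,w\in\R^d$,
\[
\lambda_i\|u+w\|^2\le\lambda_i\Big(1-\delta+\frac1{a_i}\Big)\Big(\frac{\|u\|^2}{1-\delta}+a_i\|w\|^2\Big)
\le\frac{\|u\|^2}{1-\delta}+(1-\theta)a_i\|w\|^2 .
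\]
Take $u=x_t^{*,i}-x_{t-1}^{*,i}$ and $w=x_{t-1}^{*,i}-x_{t-1}^i$, and sum over $i$. Since $H_t\ge0$,
\begin{equation}\label{eq:offline}
F_t(x_t^*)\le\frac{H_t(x_t^*)+\frac12\|x_t^*-x_{t-1}^*\|^2}{1-\delta}+(1-\theta)\phi_{t-1}.
\end{equation}
Insert \eqref{eq:offline} into \eqref{eq:online} and sum over $t$. The potential telescopes, with $\phi_0=0\le\phi_T$. Also, $F_t(x_t)$ is at least $\lambda$ times the cost paid in round $t$. Therefore
\[
\lambda\,\Cost{ALG}\le\sum_tF_t(x_t)\le\frac{\Cost{OPT}}{1-\delta}+\frac1{\delta\lambda}\sum_t\epsilon_t .
\]
Dividing by $\lambda$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We apply Proposition~\ref{prop:outer} with $\delta=1/(2T^2)$. An uncoupled round has $\epsilon_t=0$. In a coupled round, all entries of $z_0$ and $Pv$ lie in $\X$, so \eqref{eq:step} gives $F(y_1)-F(v)\le\frac L2|\E|M_s^2$. By Proposition~\ref{prop:inner} we may take
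\[
\epsilon_t=\rho^{K_t-1}\cdot\tfrac L2|\E|M_s^2 .
\]
It remains to substitute $K_t$. For $u,v\in\X$, \eqref{eq:chord} gives $0\le f_t^i(\frac{u+v}2)\le M_f-\frac{\mu_i}8\|u-v\|^2$. Thus $M_f\ge\mu_iM_s^2/8$ for every $i$, and $M_f+M_s^2/2\ge aM_s^2/8$. Now \eqref{eq:K} and Lemma~\ref{lem:sigma} yield
\[
\rho^{K_t}\le\frac{\sigma^2\lambda^2}{4LNa^2M_s^2T^4},
\qquad
\epsilon_t\le\frac{\sigma^2|\E|}{\rho Na^2}\cdot\frac{\lambda^2}{8T^4}
\le\frac{\sigma(a-\sigma)}{a^2}\cdot\frac{\lambda^2}{8T^4}
\le\frac{\lambda^2}{32T^4}.
\]
The additive term is therefore $2T^2\lambda^{-2}\sum_t\epsilon_t\le1/(16T)$. \qed

\section{Unbounded Costs and Warm Starts}

\subsection{Proof of Corollary \ref{cor:unbounded}}

Proposition~\ref{prop:inner} now applies from $k=1$. Since $F\ge0$ and $F(y_0)=\FF(y_0,z_0)$, we may take $\epsilon_t=\sigma_t^2\lambda^2/(c\beta lT^4)$ in each coupled round. With $\delta=1/(2T^2)$, that round contributes $2\sigma_t^2/(c\beta lT^2)$ to the additive term of Proposition~\ref{prop:outer}.

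Evaluating $Q_t$ at $x=0$ shows that $\sigma_t\le4\beta m$, so for $c=128$ the total is at most $\beta m^2/(4lT)$. Lemma~\ref{lem:sigma} gives $\sigma_t<L$ and $\sigma_t<a$, so for $c=32a$ the total is at most $1/(4T)$. \qed

\subsection{Proof of Corollary \ref{cor:warm}}

Put $y_0=x_{t-1}$. As $\|Pw\|^2\le\frac\Delta2\|w\|^2$, inequality \eqref{eq:step} gives
\begin{equation}\label{eq:warm}
F(y_k)\le F(v)+\tfrac{\gamma\lambda}2\|v-y_{k-1}\|^2\qquad(v\in\X^N).
\end{equation}
Since $F(v)\ge\frac\lambda2\|v-y_0\|^2$, the case $k=1$ shows that $F(y_1)-F(v)\le\gamma F(v)$. For later steps, put $s=1/(1+\gamma)$ and apply \eqref{eq:warm} at $(1-s)y_{k-1}+sv$, followed by \eqref{eq:chord} with $q=\frac\lambda2\|\cdot\|^2$. The quadratic terms cancel because $\gamma s^2=s(1-s)$, leaving $F(y_k)\le(1-s)F(y_{k-1})+sF(v)$. Consequently
\[
F(x_t)-F(v)\le(1+\gamma)(1-s)^{K_t}F(v)\le\delta^2\lambda^2F(v).
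\]
Only points with $F(v)\le F(x_t)$ matter in the hypothesis of Proposition~\ref{prop:outer}, so it holds with $\epsilon_t=\delta^2\lambda^2F_t(x_t)$. Since $\sum_tF_t(x_t)\le\Cost{ACORD}$, we obtain
\[
\Cost{ACORD}\le\frac{\CR}{1-\delta}\,\Cost{OPT}+\delta\,\Cost{ACORD},
\]
which rearranges to the claim. \qed

\section{Related Works}\label{app:related}

\subsection{Single-agent and multi-agent SOCO}

The regularized cost, the quadratic potential and the exact case of Proposition~\ref{prop:outer} go back to Goel et al.~\cite{GLSW}. The agent-dependent weights, the edge variables, the algorithm and the bound \eqref{eq:original} are due to Bhuyan et al.~\cite{BMW}, as is the plan of combining an inner convergence rate with an outer potential argument. Their approximation result \cite[Theorem~B.4]{BMW} is the closest predecessor of Proposition~\ref{prop:outer}, and tracks errors in both value and distance. He et al.~\cite{He} recently analyzed exact single-agent updates under quadratic growth. They also test optimality along a segment, but let the step tend to zero. Keeping it positive is what accommodates inexact updates here.

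\subsection{Alternating minimization}

The rate $1-\sigma/L$ is due to Beck and Tetruashvili~\cite{BT}, whose proof is adapted in~\cite{BMW}. Both~\cite[Theorem~4.1]{Both} extended it to nonsmooth objectives, using a comparison point a fraction $\sigma/L$ along a segment together with partial derivatives and block optimality conditions. Proposition~\ref{prop:inner} is an instance of this known rate, and its auxiliary point $z$ takes the place of those first-order arguments. Testing an upper model along a segment, as in the proof of Corollary~\ref{cor:warm}, is a standard device; see Nesterov~\cite{Nesterov} and Mairal~\cite{Mairal}.

\subsection{Inexact proximal methods}

An inequality of the form \eqref{eq:online}, with factor $1-\theta$ and error $\epsilon/\theta$, appears in the offline analysis of Catalyst by Lin, Mairal and Harchaoui~\cite{Catalyst}, who also combine warm starts with relative errors. We derive it directly from \eqref{eq:chord}, and use \eqref{eq:offline} to show that the lost factor costs only $1/(1-\delta)$ in the competitive ratio. For the effect of inexact online updates on regret, see~\cite{Saha,Dixit}.

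\end{document}
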